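# RANDOMIZED ROUNDING: A PROOF BY COUNTING AND PAIRING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Raghavan and Thompson: if a fractional routing on $M$ edges has width $W\ge 3\ln(M/\varepsilon)$, then its randomized rounding has width at most $W+(3W\ln(M/\varepsilon))^{1/2}$ with probability at least $1-\varepsilon$. The proof applies Markov's inequality to a known count, and estimates the resulting product by pairing its factors. It uses no exponential moment, optimization, integral or Taylor estimate. The same count gives their flow theorem, under a corrected hypothesis, and their packing theorems for integer capacities.

## 1. General Outline

Randomized rounding solves the relaxation of a 0–1 linear program and then treats the fractional values as probabilities. Raghavan and Thompson [11] showed that the outcome is close to the fractional optimum. Their proof rests on two imported results: Hoeffding's comparison of unequal Bernoulli trials with equal ones [5], and the binomial tail bound of Angluin and Valiant [1].

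The shortest self-contained proofs that we know are of two kinds. Let $X$ be a sum of independent 0–1 variables with mean at most $W$, and let $t=\beta W$ with $0<\beta\le1$.

(1) *Exponential moments* [4]. One factors $E(e^{\lambda X})$, bounds each factor by an exponential, applies Markov's inequality, and chooses the best $\lambda$.

(2) *Factorial moments* [6], [7, Lemma 2.46], [14, Theorem 9]; see also [3], [9], [12]. One counts ordered lists of $\lceil t\rceil$ successes and applies Markov's inequality. This leaves a product, whose logarithm is compared with an integral, which is then evaluated. Arratia and Baxendale [2] reach the same product by size biasing.

Both routes arrive at

$$\text{Prob.}\,[X\ge W+t]\le \exp\big(-W[(1+\beta)\ln(1+\beta)-\beta]\big).$$

A further analytic argument must then show that the square bracket in the exponent is at least $\beta^2/3$. Other proofs are surveyed by Mulzer [10]. Kuszmaul [8] avoids such estimates, at the price of a constant factor in the exponent.

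We keep the count from (2), including the length of the lists. Our contribution is to replace everything after the count by the following observation, in which $(x)_s=x(x-1)\cdots(x-s+1)$. The device in its proof is the classical one for showing that $s!\ge s^{s/2}$.

**Theorem 1.1.** *Let $W,t>0$ and $s=\lceil t\rceil$. If $x\ge W+t$, then*

$$(x)_s\ \ge\ W^s\,(1+t/W)^{t/2}. \tag{1.1}$$

*If $t\le W$, then*

$$(1+t/W)^{t/2}\ \ge\ 2^{t^2/(2W)}\ >\ \exp\big(t^2/(3W)\big). \tag{1.2}$$

**Proof.** Write the product $(x)_s$ forwards and backwards, and pair the factors in the same position. Since $s-1<t$, each of the $s$ pairs has the form $(W+a)(W+b)$ with $a,b\ge0$ and

$$a+b=2(x-W)-(s-1)\ge t.$$

Each pair is therefore at least $W^2(1+t/W)$. Multiplying, taking the square root and using $s\ge t$ gives (1.1).

For (1.2), the convex function $2^u$ lies below its chord $1+u$ on $[0,1]$, and $2^3>\exp(2)$. ∎

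Section 2 deduces the main theorem of [11], which concerns routing, and completes the proof promised above. Sections 3 and 4 are supplements that treat flows and packing. Section 5 compares the argument with the earlier ones.

## 2. The VLSI Routing Problem

Consider the $n\times n$ lattice, $n\ge2$, which has $M=2n(n-1)$ edges. We are given finitely many *nets*, and for net $i$ a list of permitted trees $b_{ij}$ in the lattice. A solution selects one tree for each net. The *width* of an edge is the number of selected trees containing it, and the width of the solution is the largest width of an edge.

The linear relaxation minimizes $W$ subject to $x_{ij}\ge0$ and

$$\sum_j x_{ij}=1\quad\text{for every net } i, \tag{2.1}$$

$$\sum_{i,j:\ e\in b_{ij}} x_{ij}\le W\quad\text{for every edge } e. \tag{2.2}$$

Let $\hat x_{ij}$ be an optimal solution, and from now on let $W$ denote its value. The rounding procedure lets each net $i$ independently select one tree, taking $b_{ij}$ with probability $\hat x_{ij}$. The following is Theorem 2.1 of [11], with the endpoint $\varepsilon=1$ and a strict inequality added.

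**Theorem 2.1.** *Let $0<\varepsilon\le1$, and suppose that $W\ge3\ln(M/\varepsilon)$. With probability greater than $1-\varepsilon$, the rounded solution has width at most*

$$W+\Big(3W\ln\frac M\varepsilon\Big)^{1/2}. \tag{2.3}$$

**Proof.** Put $t=(3W\ln(M/\varepsilon))^{1/2}$ and $s=\lceil t\rceil$. By hypothesis, $0<t\le W$. Call an edge, together with an ordered list of $s$ distinct nets whose selected trees contain it, a *jam*.

Let $p_i(e)$ be the probability that net $i$ uses edge $e$. By independence and (2.2), the expected number of jams is

$$\sum_e\ \sum_{i_1,\dots,i_s\text{ distinct}}p_{i_1}(e)\cdots p_{i_s}(e)\ \le\ \sum_e\Big(\sum_i p_i(e)\Big)^s\ \le\ MW^s. \tag{2.4}$$

A single edge of width $x\ge W+t$ already carries $(x)_s\ge W^s(1+t/W)^{t/2}$ jams, by (1.1). Markov's inequality and (1.2) therefore give

$$\text{Prob.}\,[\text{width}\ge W+t]\ \le\ M(1+t/W)^{-t/2}\ <\ M\exp\big(-t^2/(3W)\big)=\varepsilon.\quad∎ \tag{2.5}$$

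**Remark.** The first inequality in (2.5) holds for all $W,t>0$. As in [12], it requires only that every $s$ nets choose independently.

The existence statement of [11] follows at once.

**Theorem 2.2.** *If $W\ge3\ln M$, some integer solution has width at most $W+(3W\ln M)^{1/2}$.*

**Proof.** Take $\varepsilon=1$ in Theorem 2.1. ∎

## 3. Multicommodity Flows in Undirected Graphs

Let $G(V,E)$ be an undirected graph. Each of several commodities must send one unit from its source to its sink along a single path. We wish to minimize the common edge capacity that this requires. Let $C$ be the fractional optimum, and let $f_i(e)$ be the flow of commodity $i$ on edge $e$ in an optimal fractional solution.

The procedure of [11] first strips each flow into weighted paths. It repeatedly finds a source–sink path in the remaining flow and subtracts the smallest flow value along it. The resulting weights sum to one for each commodity $i$, and those of its paths through $e$ sum to at most $f_i(e)$. Each commodity then independently selects a path, with the weights as probabilities.

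**Theorem 3.1.** *Let $0<\varepsilon<1$, and suppose that $C\ge3\ln(|E|/\varepsilon)$. With probability at least $1-\varepsilon$, the selected paths require capacity at most*

$$C+\Big(3C\ln\frac{|E|}\varepsilon\Big)^{1/2}. \tag{3.1}$$

**Proof.** Here $\sum_i p_i(e)\le\sum_i f_i(e)\le C$. The proof of Theorem 2.1 applies with commodities in place of nets, $M=|E|$ and $W=C$. ∎

**Remark.** The hypothesis printed in [11] is $C\ge2\ln|E|$. This does not suffice for all $\varepsilon$ and all optimal fractional flows. Join two vertices by 16 internally disjoint paths of length two, and spread each of 112 commodities evenly over them. Then $C=7>2\ln32$. With probability $16^{-111}$, all commodities select the same path and require capacity 112. Yet for $\varepsilon=16^{-112}$, the bound (3.1) is less than 89.

## 4. Packing Problems and Scaling

Let $\mathbf A$ be an $n\times m$ matrix of zeros and ones, and let $\mathbf r=(r_1,\dots,r_n)$ be a vector of positive integers. Consider the program

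$$\text{Maximize }\sum_j x_j\quad\text{s.t.}\quad \mathbf A\mathbf x\le\mathbf r,\quad x_j\in\{0,1\}. \tag{4.1}$$

Let $\hat{\mathbf x}$ be an optimal solution of its relaxation to $x_j\in[0,1]$, with value $v^*$. In [11], $\hat{\mathbf x}$ is scaled down before rounding, and a third imported inequality bounds the lower tail of the objective. We can do without it by deleting the overflow of each constraint. This is the standard method of alteration, applied to packing programs by Srinivasan [13].

**Theorem 4.1.** *Let the $r_i$ be positive integers, let $0<\delta\le1/2$, and put*

$$v'=(1-\delta)v^*,\qquad S=\sum_{i=1}^n\exp\Big(-\frac{\delta^2r_i}{3(1-\delta)}\Big).$$

*Then (4.1) has a solution of value at least $v'-S\,(2v')^{1/2}$.*

**Proof.** Independently set each $x_j$ to one with probability $(1-\delta)\hat x_j$. Fix a row, with capacity $r$ and random sum $X$. Write $\mu=E(X)$, and let $Y=(X-r)^+$ be the overflow, where $y^+=\max(y,0)$. Put

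$$W=(1-\delta)r,\qquad t=\delta r\le W,\qquad s=\lceil t\rceil=r-\lfloor W\rfloor.$$

Note that $\mu\le W$ and $\mu\le v'$.

The quantity $(X)_s$ counts the ordered lists of $s$ distinct variables of this row that all equal one. As in (2.4), the probabilities of these lists sum to at most $W^s$. By independence, conditioning on one list amounts to overwriting its variables by ones, which raises $X$ by at most $s$. Also, $Y>0$ implies $X\ge W+t$. Hence Theorem 1.1 gives

$$W^s\exp\big(t^2/(3W)\big)\,E(Y)\ \le\ E\big((X)_sY\big)\ \le\ W^s\,E\big((X+s-r)^+\big). \tag{4.2}$$

Now $X+s-r=X-\lfloor W\rfloor\le X-\lfloor\mu\rfloor$, and

$$E\big((X-\lfloor\mu\rfloor)^2\big)=\operatorname{Var}X+(\mu-\lfloor\mu\rfloor)^2\le2\mu\le2v'.$$

By the Cauchy–Schwarz inequality and (4.2),

$$E(Y)\le\exp\big(-t^2/(3W)\big)\,(2v')^{1/2}.$$

The expected total overflow of all rows is thus at most $S(2v')^{1/2}$. In each row, mark as many of its ones as its overflow, and then reset all marked variables to zero. The result is feasible, and its expected value is at least $v'-S(2v')^{1/2}$. ∎

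**Remark.** Suppose that $\delta_1,\delta_2>0$, $\delta_1+\delta_2<1$ and $S\le\delta_2$. Then $S^2\le S<1-\delta_1\le\ln(1/\delta_1)$, so the value obtained is at least

$$v'-\big(2v'\ln(1/\delta_1)\big)^{1/2}.$$

This is Theorem 4.3 of [11] for integer capacities. Their Theorem 4.2, on simple $k$-matchings, is the case $r_i=k$ with $\delta^2/(1-\delta)=(3/k)\ln(n/\delta_2)$. In that case $S=\delta_2$, and their assumption $\delta_2>n\exp(-k/6)$ ensures $\delta<1/2$.

## 5. Conclusions

The whole proof of the main theorem consists of the count (2.4), the pairing (1.1), Markov's inequality and the chord estimate (1.2). It also accounts for the form of the statement. The hypothesis on $W$ keeps $t/W$ in the interval where $2^u\le1+u$, and the constant 3 is admissible because $2^3>\exp(2)$.

The earlier proofs are already short, so the gain lies mainly in the steps that are no longer needed. With exponential moments, the exponent $W(e^\lambda-1)-\lambda(W+t)$ is a difference of two terms whose leading parts cancel. One must therefore tune $\lambda$ and estimate an exponential or a logarithm to second order. Integrating in the factorial moment proof brings back the same cancellation. In our proof $W^s$ cancels exactly, and every remaining factor is at least one. The crude inequality $(1+a)(1+b)\ge1+a+b$ for $a,b\ge0$ is then enough.

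It matters that all the factors are used. Keeping only the larger half gives the bound $(1+t/(2W))^{-t/2}$ recorded by Warnke [14]. That bound is never below $\exp(-t^2/(4W))$, so it does not prove Theorem 2.1.

We do not claim the tail bound $(1+t/W)^{-t/2}$ as new. It follows from the usual Chernoff bound, and a bound of this form appears in [12]. When $t$ is much larger than $W$, its exponent is about half that of the full Chernoff bound. This loss lies outside the range of Theorem 2.1.
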